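# How Many Punishment Levels Does an Auditor Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In audit games with $k$ restricted audit resources, the defender either punishes all $n$ violations alike or picks a separate punishment in $[0,1]$ for each. We ask how many distinct nonzero punishment levels she needs to come within an additive $\epsilon$ of the second option. Normalize the linear punishment costs to sum to one, and suppose that any $k$ targets carry at most a share $\rho<1$ of them (for equal costs, $\rho=k/n$). We show that the worst-case answer is asymptotically $\sqrt{2/(3\epsilon)}+\rho/(2\epsilon)$ as $\epsilon\to0$, uniformly in $\rho$. If the levels must be fixed before the game is known, it is asymptotically $1/\sqrt\epsilon+\rho/\epsilon$, attained by an explicit scale. We also determine, up to absolute constants, the smallest additive error with which the best $m$-level strategy can be computed in polynomial time, for fixed $m$ and $\rho$, utilities in $[-1,1]$, and assuming P $\ne$ NP. This error is $\rho$, $\sqrt{\rho/m^3}$ or $\rho/m$, with transitions at $\rho=m^{-3}$ and $\rho=m^{-1}$.

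## Introduction

An organization that audits its employees must decide where to look and what to do about the violations it finds. The second decision is usually written down as a short list of sanctions, such as a warning, a fine, a suspension and dismissal. Each kind of violation is assigned to one entry of the list.

The audit games of Blocki et al. (2013; 2015) treat the two decisions together. A defender commits to a randomized allocation of auditors and to costly punishments, and an adversary then chooses a violation, or *target*. The 2015 paper gives approximation algorithms for two versions of this model. In one, a single punishment applies to every target. In the other, each target has its own punishment, so an optimal policy may use thousands of different sanctions.

A short list of sanctions falls between these versions, and it is natural to ask how long the list must be. Rounding every punishment up to a multiple of $\epsilon$ shows that about $1/\epsilon$ levels suffice for loss $\epsilon$. But this ignores the auditors. A punishment can also be rounded *down* if its target is audited more often, using effort released by targets whose punishments were rounded up. We determine how much this exchange is worth when each auditor is restricted to an arbitrary subset of the targets.

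**Our Contributions.** We measure losses as a fraction of the cost of punishing every target maximally, and we do not count "no punishment" as a level. Our bounds depend on one parameter $\rho$, which bounds the share of that cost carried by any $k$ targets, where $k$ is the number of audit resources.

We first consider a scale of levels that must serve all games. The number of levels needed for loss $\epsilon$ is
$$(1+o(1))\left(\frac1{\sqrt\epsilon}+\frac\rho\epsilon\right).$$
In the scale that achieves this, the first $1/\sqrt\epsilon$ levels are proportional to $1,4,9,\dots$, and the other $\rho/\epsilon$ are equally spaced.

Our main result concerns scales tailored to the game. The worst-case number of levels is then
$$(1+o(1))\left(\sqrt{\frac2{3\epsilon}}+\frac\rho{2\epsilon}\right).$$
The main tool is a pooling lemma. Near any audit policy, and whatever the restrictions, the targets split into barely more than $k$ groups within which small amounts of audit effort can be moved freely.

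Finally, we study the computation of the best strategy with $m$ levels. For fixed $m$ and $\rho$ and utilities in $[-1,1]$, we give an approximation algorithm and an NP-hardness result whose additive errors match up to absolute constants. In particular, unless P $=$ NP there is no polynomial-time approximation scheme even for $m=1$, that is, for one punishment from which targets may be exempted.

**Related Work.** The closest work is that of Blocki et al. (2015). We use their target-specific model, their observation that the attacked target need not be punished, and their device of discretizing its audit probability. Without punishments, the model is solvable in polynomial time (Korzhyk, Conitzer, and Parr 2010). Among later enforcement models, Jalota, Ostrovsky, and Pavone (2024) let fines vary and find that the maximum fine is optimal, while Das, Yu, and Zhang (2026) optimize audits for a given penalty function. We know of no earlier bounds on the number of punishment levels in audit games.

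The trade between the probability and the severity of punishment goes back to Becker (1968). Losses of order $1/m^2$ from $m$ classes are known in priority service (Wilson 1989) and nonlinear pricing (Bergemann, Yeh, and Zhang 2021). Nonuniform grids and random shifts are standard in quantization (Gray and Neuhoff 1998). Our rounding lemma is an argument of Shapley–Folkman type (Starr 1969), and our use of forests follows Lenstra, Shmoys, and Tardos (1990). The new difficulty is that rounding errors must cancel within the limits set by the auditors' restrictions. This produces the term $\rho/\epsilon$ and the hardness.

## The Audit Games Model with Few Levels

There are $n$ targets $t_1,\dots,t_n$ and $k<n$ resources. A set $R$ lists the pairs $(j,i)$ for which resource $j$ may not audit $t_i$. An audit policy is a nonnegative matrix $(p_i^j)$ that vanishes on $R$ and whose row and column sums are at most one. Target $t_i$ is audited with probability $p_i=\sum_jp_i^j$. Let $P$ be the set of vectors $p$ that arise in this way, and write $p(X)=\sum_{i\in X}p_i$.

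Let $r(X)\le k$ be the largest number of targets in $X$ that can be audited at once. This function is submodular, and
$$P=\{p\ge0:\ p(X)\le r(X)\text{ for all }X\}$$
(Edmonds and Fulkerson 1965; Edmonds 1970). In particular, lowering coordinates toward zero keeps a vector in $P$.

The defender commits to $p\in P$ and to punishments $x\in[0,1]^n$. If $t_i$ is attacked, the adversary and the defender receive, respectively,
$$u_i-p_i(x_i+\Delta_i)\qquad\text{and}\qquad U_D^u(t_i)+p_i\Delta_{D,i}-\sum_la_lx_l .$$
Here $u_i$ and $U_D^u(t_i)$ are the utilities of an unaudited attack, and $\Delta_i,\Delta_{D,i},a_l\ge0$. The adversary best responds and breaks ties in the defender's favor.

We call $\sum_la_lx_l$ the *cost* of $x$, and we scale the defender's payoffs so that $\sum_la_l=1$. A *$\rho$-game* is one in which any $k$ of the $a_l$ sum to at most $\rho$. Throughout, $0<\rho<1$ and $0<\epsilon<1$.

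**Scales.** A *scale* is a finite set $Y\subset[0,1]$ containing $0$. Its positive elements are its *levels*. Let $\mathrm{OPT}$ be the defender's optimal utility, and let $\mathrm{OPT}(Y)$ be her optimal utility subject to $x\in Y^n$. The *loss* of $Y$ is $\mathrm{OPT}-\mathrm{OPT}(Y)$. We study three quantities:

- $m_{\rm fix}(\epsilon,\rho)$ is the least number of levels in a scale that has loss at most $\epsilon$ in every $\rho$-game.
- $m_{\rm tail}(\epsilon,\rho)$ is the least $m$ such that every $\rho$-game has a scale with at most $m$ levels and loss at most $\epsilon$.
- $\mathrm{OPT}_m$ is the maximum of $\mathrm{OPT}(Y)$ over scales with at most $m$ levels.

**Demands.** Fix the attacked target $t_*$ and its audit probability $q$. We may take $x_*=0$, since this lowers the cost and keeps $t_*$ a best response. For $i\ne*$, let $g_i=u_i-u_*+q\Delta_*$. The *demand* of $t_i$ at punishment $y$ is
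$$d_i(y)=\frac{g_i}{y+\Delta_i}\quad\text{if }g_i>0,\qquad d_i(y)=0\quad\text{otherwise},$$
where division by zero gives $\infty$. Set $d_*\equiv q$.

Call $x$ *feasible* if $(d_i(x_i))_i\in P$. This holds exactly when some audit policy with $p_*=q$ makes $t_*$ a best response. So for given $t_*$ and $q$, the defender seeks the cheapest feasible $x$. Lowering $q$, or raising $x_i$ for $i\neq *$, preserves feasibility.

## A Scale for All Games

We round punishments in two steps: we first replace each by a lottery, and then remove the randomness. A *lottery assignment* gives each target a distribution over punishments, with $x_*=0$. It is feasible if the vector of expected demands lies in $P$, and its cost is the expected cost. Lotteries are only a proof device.

### Rounding

For $0\le z\le\max Y$, let $z^-\le z\le z^+$ be the nearest elements of $Y$. Put $\ell_Y(0)=0$, and for $z>0$ put
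$$\ell_Y(z)=\frac{(z-z^-)(z^+-z)}{z}=z^-+z^+-z-\frac{z^-z^+}{z}\le\left(\sqrt{z^+}-\sqrt{z^-}\right)^2. \tag{1}$$

**Lemma 1.** *If $d_i(z)<\infty$, some lottery on $\{z^-,z^+\}$ has expected demand at most $d_i(z)$ and mean at most $z+\ell_Y(z)$.*

*Proof.* If $z\in Y$ or $d_i$ is constant, take $z^-$. If $z^-+\Delta_i=0$, take $z^+=z+\ell_Y(z)$. Otherwise choose a random $y\in\{z^-,z^+\}$ with $\mathbb E[1/(y+\Delta_i)]=1/(z+\Delta_i)$. Both values of $y$ satisfy
$$y=z^-+z^++\Delta_i-\frac{(z^-+\Delta_i)(z^++\Delta_i)}{y+\Delta_i}.$$
Taking expectations gives $\mathbb Ey-z=(z-z^-)(z^+-z)/(z+\Delta_i)\le\ell_Y(z)$. ∎

**Lemma 2.** *Consider a feasible lottery assignment in a $\rho$-game, where each lottery uses at most two values, differing by at most $\gamma$. One can pick one of the values for each target so that the result is feasible and costs at most $\rho\gamma$ more. For rational data this takes polynomial time.*

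*Proof.* If a target's values have equal demands, give it the lower value. Treat the probabilities in the remaining two-valued lotteries as variables. The feasible choices form a polytope. Take a cheapest vertex, and let $p$ be its vector of expected demands.

Call a subset $X$ of the support of $p$ *tight* if $p(X)=r(X)$. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=X_0\subsetneq\dots\subsetneq X_h$ of tight sets. Their ranks are strictly increasing integers, so $h\le k$. By maximality, every tight set is a union of blocks $X_j\setminus X_{j-1}$.

A target whose lottery is still random has $p_i>0$. It must lie in $X_h$, since otherwise its demand could move in both directions. No block contains two such targets, since their demands could move by opposite amounts in both directions. Hence at most $k$ lotteries are random. Give these targets their higher values.

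The polytope is a projection of an explicit linear program with additional variables $p_i^j$, so a cheapest vertex can be found by lexicographic optimization. ∎

By (1), the first step is cheap when the square roots of consecutive levels are close. The second is cheap when the levels themselves are close. To meet both needs, for $S,H>0$ define
$$\sigma=\frac1{S^2+2SH},\qquad\gamma=2\sigma S,\qquad
\psi(s)=\begin{cases}\sigma s^2&0\le s\le S,\\ \sigma(2Ss-S^2)&s\ge S.\end{cases}$$
Then $\psi$ is continuously differentiable, $\psi(S+H)=1$, and
$$\psi'\le\gamma,\qquad(\sqrt\psi\,)'\le\sqrt\sigma,\qquad\frac{\psi'(s)}{\psi(s)}\le\frac2s. \tag{2}$$

### Games That Need Many Levels

All our lower bounds use *deterrence games*. In these, $a_i=1/n$ for all $i$, and at least one target is *idle*. An idle target cannot be audited, and attacking it gives the adversary $0$ and the defender $1$, before punishment costs. An attack on any other target gives the defender $0$.

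We take $t_*$ to be idle, so that $g_i=u_i$. Then $\mathrm{OPT}(Y)$ is one minus the least cost of a feasible $x\in Y^n$, or $0$ if there is no such $x$.

A *team* of size $N$ at $z\in(0,1]$ consists of $N$ targets with $u_i=z/N$ and $\Delta_i=0$. They share one resource, which audits nothing else, and no other resource can audit them. The team is feasible exactly when the average of $1/x_i$ is at most $1/z$. Its least average punishment is therefore $z$.

Now let $1\in Y$. Every level $y$ satisfies $(y-z^-)(y-z^+)\ge0$, that is, $y\ge z^-+z^+-z^-z^+/y$. Averaging over the team shows that on $Y$,
$$\text{the average punishment is at least }z+\ell_Y(z),\text{ and at least }z^+\text{ if }N=1. \tag{3}$$

**Lemma 3.** *Let $\mu,\nu$ be finitely supported distributions on $(0,1]$, and let $\eta>0$. There is a deterrence $\rho$-game in which $\mathrm{OPT}(Y)=0$ whenever $1\notin Y$, and every scale $Y\ni1$ has loss at least*
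$$(1-\rho)\,\mathbb E_\mu[\ell_Y(z)]+\rho\,\mathbb E_\nu[z^+-z]-\eta .$$

*Proof.* Let $n$ be large and let $c=|\operatorname{supp}\mu|+2$. Use one team of size $\lfloor(1-\rho)n\mu(z)\rfloor$ at each $z\in\operatorname{supp}\mu$. Use $\lfloor(\rho n-c)\nu(z)\rfloor$ teams of size one at each $z\in\operatorname{supp}\nu$, and one more at $1$. Make the other targets idle. There are at most $\rho n$ resources, and (3) gives the bound up to an error $O(1/n)$ that is uniform in $Y$. ∎

**Theorem 1.** *For all $\epsilon,\rho\in(0,1)$,*
$$\sqrt{\frac{1-\rho}{\epsilon}}+\frac\rho\epsilon-1\ \le\ m_{\rm fix}(\epsilon,\rho)\ \le\ \left\lceil\frac1{\sqrt\epsilon}+\frac\rho\epsilon\right\rceil .$$

*Proof.* Take $S=1/\sqrt\epsilon$ and $H=\rho/\epsilon$, with levels $\min\{1,\psi(j)\}$ for $j=1,\dots,\lceil S+H\rceil$. Apply Lemmas 1 and 2 to an optimal strategy. By (1) and (2), the loss is at most $\sigma+\rho\gamma=\epsilon$.

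For the lower bound, let $Y=\{0=y_0<\dots<y_m\}$ have loss at most $\epsilon$ in every $\rho$-game. Then $y_m=1$. Otherwise the game with a single team of size one at $1$ and $n-1$ idle targets has loss $1-1/n$.

Let $\sigma_Y=\max_j(\sqrt{y_j}-\sqrt{y_{j-1}})^2$ and $\gamma_Y=\max_j(y_j-y_{j-1})$. These are the suprema of $\ell_Y(z)$ and $z^+-z$. Lemma 3, applied to point masses, gives $(1-\rho)\sigma_Y+\rho\gamma_Y\le\epsilon$. So for every integer $0\le j\le m$,
$$1=y_m\le\sigma_Yj^2+\gamma_Y(m-j)\le\max\left\{\frac{\epsilon j^2}{1-\rho},\ \frac{\epsilon(m-j)}{\rho}\right\}.$$
Put $T=\sqrt{(1-\rho)/\epsilon}$ and $j=\min\{m,\lceil T\rceil-1\}$. The first term of the maximum is below one, so $m-j\ge\rho/\epsilon>0$. Hence $j=\lceil T\rceil-1$ and $m\ge T-1+\rho/\epsilon$. ∎

The two bounds differ by at most $\rho/\sqrt\epsilon+2$, which is an $O(\sqrt\epsilon)$ fraction of their size.

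**What Does the Scale Look Like?** Suppose costs are equal and there are twenty targets per resource. For $\epsilon=0.01$, the theorem gives the fifteen levels
$$\tfrac1{200},\ \tfrac4{200},\ \tfrac9{200},\ \dots,\ \tfrac{100}{200},\quad0.6,\ 0.7,\ 0.8,\ 0.9,\ 1 .$$
An equally spaced scale has $\sigma_Y=\gamma_Y=1/m$, so it needs one hundred levels for the same guarantee.

## Scales Tailored to the Game

To tailor the scale, we shift it at random, using the levels $\psi(\theta+j)$ for a uniform $\theta$. One might expect the final rounding up to cost half a gap on average, rather than a whole gap. Lemma 2 does not give this, because the $k$ targets that it rounds up depend on $\theta$. We therefore first divide the targets into groups that do not depend on $\theta$.

**Lemma 4 (Pooling).** *Let $p\in P$ and $0<\eta\le1/2$. The targets can be partitioned into at most*
$$k\left(1+5\sqrt\eta+\frac2{\log_2(1/\eta)}\right)$$
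*groups with the following property. If $|p_i'-p_i|\le\eta p_i$ for all $i$, and $p'(B)\le p(B)$ for every group $B$, then $p'\in P$.*

*Proof Sketch.* Implement $p$ by a matrix whose support is a forest, and group the targets by their main resource. A target with $p_i$ near one may need a group of its own. We compensate by matching it to a resource and merging that resource's group into another. The full proof is in the appendix. ∎

**Lemma 5.** *Every $\rho$-game has a scale with at most $(1+o(1))(S+H)$ levels and loss at most $(1+o(1))\left(\frac23\sigma+\frac12\rho\gamma\right)$. The $o(1)$ terms depend only on $S$ and vanish as $S\to\infty$.*

*Proof Sketch.* As $\theta$ grows, all levels rise and each group accumulates spare audit probability. Whenever there is enough, we move the next target down one level. The unused probability is then a sawtooth function of $\theta$, whose mean is about half its height. A suitable random order of the moves gives the factor $\frac23$. The full proof is in the appendix. ∎

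Both constants are best possible.

**Lemma 6.** $m_{\rm tail}(\epsilon,\rho)\ge T+H-1$, *where $T=\sqrt{2(1-\rho)/(3\epsilon)}$ and $H=\rho/(2\epsilon)$.*

*Proof.* Let $m=m_{\rm tail}(\epsilon,\rho)$. The single-team game above shows that $m\ge1$. Let $z_0=T/(T+2H)$. Under $\mu$, let $\sqrt z$ be uniform on $(0,\sqrt{z_0}]$. Under $\nu$, let $z$ be uniform on $(z_0,1]$.

For scales $Y\ni1$ with at most $m$ levels, the functions $\ell_Y(z)$ and $z^+-z$ take values in $[0,1]$ and have at most $2m$ monotone pieces. Their expectations are therefore approximated by finite Riemann sums, uniformly in $Y$. In the games of Lemma 3, a scale without $1$ is no better than $\{0,1\}$. It follows that
$$\epsilon\ge\inf_Y\big\{(1-\rho)\,\mathbb E_\mu[\ell_Y(z)]+\rho\,\mathbb E_\nu[z^+-z]\big\},$$
where $Y\ni1$ has at most $m$ levels.

Adding $z_0$ to $Y$ can only lower both expectations. Let the resulting scale have $j$ gaps below $z_0$ and $h$ gaps above it, so that $j+h\le m+1$. Direct integration gives
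$$\int_\alpha^\beta\frac{(v^2-\alpha^2)(\beta^2-v^2)}{v^2}\,dv=\frac23(\beta-\alpha)^3 .$$
By convexity, $\mathbb E_\mu[\ell_Y]\ge2z_0/(3j^2)$. Similarly, $\mathbb E_\nu[z^+-z]\ge(1-z_0)/(2h)$. Divided by $\epsilon$, the expression in braces is thus at least
$$z_0\frac{T^2}{j^2}+(1-z_0)\frac Hh\ \ge\ 1+\frac{2(T+H-j-h)}{T+2H}\ \ge\ 1+\frac{2(T+H-m-1)}{T+2H}.$$
The first inequality uses the tangents at $j=T$ and $h=H$. Hence $m+1\ge T+H$. ∎

Combining the two bounds gives our main result.

**Theorem 2.** *As $\epsilon\to0$, uniformly in $\rho\in(0,1)$,*
$$m_{\rm tail}(\epsilon,\rho)=(1+o(1))\left(\sqrt{\frac2{3\epsilon}}+\frac\rho{2\epsilon}\right).$$

*Proof.* With $S=\sqrt{2/(3\epsilon)}$ and $H=\rho/(2\epsilon)$, we have $\frac23\sigma+\frac12\rho\gamma=\epsilon$. The upper bound follows from Lemma 5, applied with $(1-\eta)\epsilon$ in place of $\epsilon$ for an arbitrarily small fixed $\eta>0$. The lower bound follows from Lemma 6, since $S-T\le\rho S=O(\sqrt\epsilon\,H)$. ∎

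## Computing the Best Scale

We now fix the number of levels and compete with $\mathrm{OPT}_m$. Inputs are rational. Let $\kappa=\min\{m,\max\{1,\sqrt{\rho m^3}\}\}$ and
$$\tau(m,\rho)=\frac\rho\kappa=\begin{cases}\rho&\text{if }\rho\le m^{-3},\\ \sqrt{\rho/m^3}&\text{if }m^{-3}\le\rho\le m^{-1},\\ \rho/m&\text{if }\rho\ge m^{-1}.\end{cases}$$

### An Approximation Algorithm

> **Algorithm 1: SCALE_SEARCH$(m,L)$**
>
> Let $\Gamma=\{0,1/L,\dots,1\}$. For each target $t_*$, each $q\in\Gamma$, and each scale $Y\subseteq\Gamma$ with at most $m$ levels:
>
> 1. Find a cheapest feasible lottery assignment on $Y$ by linear programming, omitting punishments of infinite demand. If there is none, skip this case.
> 2. Replace each lottery by the lottery with the same mean on the nearest elements of $Y$.
> 3. Round by Lemma 2.
>
> Return the best strategy found.

Step 2 preserves feasibility because demands are convex. An optimal scale may have wide gaps, which make Step 3 expensive. The analysis trades a few of its least useful levels for equally spaced ones.

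**Theorem 3.** *Let $D=\max_i\Delta_{D,i}$. On a $\rho$-game, Algorithm 1 returns a strategy with at most $m$ levels and utility at least*
$$\mathrm{OPT}_m-67\,\tau(m,\rho)-(D+2)/L .$$
*For fixed $m$, it runs in time polynomial in $L$ and the input size.*

*Proof.* There are at most $n(L+1)^{m+1}$ cases, which gives the running time.

Take an optimal $m$-level strategy with $x_*=0$. Round $q$ down and all punishments up to $\Gamma$. This preserves feasibility and loses at most $(D+1)/L$. Let $0=y_0<\dots<y_{m'}$ be the resulting scale, where $m'\le m$. If $\kappa<12$, then on this scale Step 3 loses at most $\rho\le12\tau$, and we are done.

Otherwise let $s=\lfloor\kappa/12\rfloor$, so that $\kappa/24\le s\le m/12$. If $m'>m-s$, we delete $s$ levels as follows. There are $\lfloor m'/2\rfloor\ge m/3$ odd indices $j<m'$. For each, define its *weight* as the sum of $a_i$ over the targets at $y_j$, and its *span* as $\sqrt{y_{j+1}}-\sqrt{y_{j-1}}$. The weights sum to at most one, and so do the spans. Hence at least $m/3-2m/8\ge s$ of these indices have both weight and span at most $8/m$.

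Delete $s$ such levels, and apply Lemma 1 to their targets. Since $\kappa^2\le\rho m^3$, the cost rises by at most $512s/m^3\le43\tau$.

At most $m-s$ levels now remain. Add the levels $\lceil jL/s\rceil/L$ for $j=1,\dots,s$. The algorithm tries the resulting scale, whose gaps are at most $1/s+1/L$. On it, Step 3 loses at most $\rho/s+1/L\le24\tau+1/L$. ∎

### A Matching Hardness Result

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed $m\ge1$ and rational $\rho\in(0,1)$, it is NP-hard to estimate $\mathrm{OPT}_m$ in $\rho$-games within additive error $c\,\tau(m,\rho)$. This holds with equal costs, utilities in $[-1,1]$, and at most four resources able to audit each target.*

*Proof Sketch.* Teams make it expensive to move any of $m$ prescribed levels. In $\lceil\kappa\rceil$ of the gaps between them we embed a cubic graph, so that the vertices that get the higher punishment must form a vertex cover. An extra level inside a gap could evade this requirement, but it must be taken from the teams, who lose at least as much as it saves. The full proof is in the appendix. ∎

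For utilities in $[-1,1]$, Algorithm 1 with $L=\lceil4/\tau\rceil$ has error at most $68\tau$. The utility of a given strategy is easy to compute, so Theorem 4 also rules out finding a strategy with error $c\tau$, unless P $=$ NP. Thus the best polynomial-time error is $\Theta(\tau(m,\rho))$. The two constants are far apart, and we leave the exact threshold open.

## References

Alimonti, P., and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

Becker, G. S. 1968. Crime and punishment: An economic approach. *Journal of Political Economy* 76.

Bergemann, D.; Yeh, E.; and Zhang, J. 2021. Nonlinear pricing with finite information. *Games and Economic Behavior* 130.

Blocki, J.; Christin, N.; Datta, A.; Procaccia, A. D.; and Sinha, A. 2013. Audit games. In *IJCAI*.

Blocki, J.; Christin, N.; Datta, A.; Procaccia, A. D.; and Sinha, A. 2015. Audit games with multiple defender resources. In *AAAI*. arXiv:1409.4503.

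Chlebík, M., and Chlebíková, J. 2006. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354.

Das, S.; Yu, F.-Y.; and Zhang, Y. 2026. Optimally auditing adversarial agents. arXiv:2604.25085.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Edmonds, J., and Fulkerson, D. R. 1965. Transversals and matroid partition. *Journal of Research of the National Bureau of Standards* 69B.

Gray, R. M., and Neuhoff, D. L. 1998. Quantization. *IEEE Transactions on Information Theory* 44.

Jalota, D.; Ostrovsky, M.; and Pavone, M. 2024. When simple is near optimal in security games. arXiv:2402.11209.

Korzhyk, D.; Conitzer, V.; and Parr, R. 2010. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *AAAI*.

Lenstra, J. K.; Shmoys, D. B.; and Tardos, É. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46.

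Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.

Wilson, R. 1989. Efficient and competitive rationing. *Econometrica* 57.

## Appendix: Missing Proofs

### Proof of Lemma 4

Targets with $p_i=0$ do not change and may join any group, so we ignore them. Implement $p$ by a matrix $(p_i^j)$ whose support is a forest. This is possible because shifting probability alternately around a cycle preserves all row and column sums and can remove an edge. If $e_i$ is the degree of target $i$, then $\sum_i(e_i-1)\le k$. Hence $\prod_ie_i\le2^k$.

**Matching.** Call a target *heavy* if $p_i>1-\eta$, and *light* otherwise. There are $h\le2k$ heavy targets, with at most $3k$ edges in total. Their entries of size at least $\sqrt\eta$ form a fractional matching of value at least
$$(1-\eta)h-3k\sqrt\eta\ge h-5k\sqrt\eta .$$
So some matching on these entries covers all but at most $5k\sqrt\eta$ heavy targets. Fix one.

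If resource $j$ is matched to target $i$, then
$$\sum_{l\ne i}p_l^j\le1-p_i^j=(1-p_i)+\sum_{j'\ne j,\ p_i^{j'}>0}p_i^{j'} .$$
The right side has $e_i$ terms. Call a largest one the *outlet* of $j$.

**Groups.** Build a digraph on the targets and resources, in which each arc has a weight and a size.

- A light target $i$ points to a resource $j$ maximizing $p_i^j$. The arc has weight $e_i$ and size $p_i^j$.
- A resource matched to $i$ points to $j'$ if its outlet is $p_i^{j'}$, and to $i$ if its outlet is $1-p_i$. The arc has weight $e_i$, and its size is the outlet.

Every node has at most one outgoing arc. A directed cycle would give a cycle in the support, so the digraph consists of trees directed toward their roots. The roots are the unmatched resources and the heavy targets. There are at most $k+5k\sqrt\eta$ of them.

Process the arcs from the leaves to the roots. Delete an arc if it ends a path whose other arcs survive and whose weights have product greater than $\eta^{-1/2}$. The paths that witness different deletions share no arc, and each target's degree is used as the weight of at most one arc. Hence at most $2k/\log_2(1/\eta)$ arcs are deleted. The groups are the sets of targets in the remaining trees, and their number is as claimed.

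**Routing.** Let $p'$ be as in the statement. By raising coordinates of $p'$ that lie below those of $p$, we may assume that $p'(B)=p(B)$ for every group.

For a surviving arc, let $E$ be the sum of $p_l'-p_l$ over the targets whose path to the root uses that arc. Let $\Pi\le\eta^{-1/2}$ be the largest product of weights along a surviving path ending with the arc. We claim that
$$|E|\le\eta\,\Pi\cdot(\text{size of the arc}).$$
For the arc out of a light target, this follows from $p_i\le e_ip_i^j$. For the arc out of a resource $j$ matched to $i$, the incoming arcs have sizes $p_l^j$ for distinct $l\ne i$. These sum to at most $e_i$ times the outlet, so the claim follows by induction. In particular, $|E|$ is at most $\sqrt\eta$ times the size.

Now modify the matrix along the surviving arcs.

- For an arc from a light target $i$ to $j$, add $E$ to $p_i^j$.
- For an arc out of a resource $j$ matched to $i$, subtract $E$ from $p_i^j$. If the arc points to a resource $j'$, also add $E$ to $p_i^{j'}$.

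Each entry changes at most once. It stays nonnegative, by the claim and because matched entries are at least $\sqrt\eta$.

Every resource keeps its total. At a non-root resource, the incoming changes are canceled on the matched entry. At a root resource, they sum to zero because the group total is preserved.

Every light target receives $p_i'\le(1+\eta)(1-\eta)<1$. A heavy target with a surviving incoming arc receives $p_i-E$. This equals $p_i'$ because the group total is preserved, and it is at most one because $|E|\le1-p_i$. Any other heavy target is a group by itself and still receives $p_i=p_i'$. Thus the new matrix implements $p'$. ∎

### Proof of Lemma 5

Let $M=S+H$ and $L=\lfloor S^{1/3}\rfloor$, with $S$ large. All implied constants are absolute. For real $\theta$, let $Y_\theta$ consist of

- the points $\psi(j/L)$ for integers $0\le j\le L^2$,
- the points $\psi(M-j/L)$ for integers $0\le j\le2L$, and
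- the points $\psi(s)$ for $s\in(\theta+\mathbb Z)\cap(0,M)$.

This scale has at most $M+O(L^2)=(1+o(1))M$ levels. We bound its expected loss for $\theta$ uniform on $[0,1)$.

**Preparation.** Start from an optimal strategy with $x_*=0$. For $i\ne*$, set $x_i=0$ if $g_i\le0$, and otherwise set $x_i=1$ if $a_i=0$. Let $I=[\psi(L),\psi(M-2)]$. Use Lemmas 1 and 2 to round the punishments outside $I$ to points of the first two kinds, keeping the other punishments fixed. This costs at most $\sigma/L^2+\rho\gamma/L$.

Next, minimize the cost over the punishments that lie in $I$, subject to feasibility and to their staying in $I$. Call the result $x$, and let $p$ be its vector of demands. A target is *active* if $x_i$ is in the interior of $I$. Active targets have $a_i,g_i>0$. All other punishments already belong to every $Y_\theta$.

For an active target, write $x_i=\psi(s_i)$. When $|s-s_i|\le2$, the ratios $\psi(s)/\psi(s_i)$ and $\psi'(s)/\psi'(s_i)$ are $1+O(1/L)$. So $|d_i(\psi(s))-p_i|\le\eta p_i$ for some $\eta=O(1/L)$. Apply Lemma 4 with this $\eta$. It now suffices to move each active target to a position $s\in\theta+\mathbb Z$ within distance $2$ of $s_i$, without raising the total demand of any group.

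**The cost of moving a group.** Let $B\ne\emptyset$ be the set of active targets in one group. Small transfers of audit probability within $B$ are feasible. By the optimality of $x$, the number $\lambda=a_i(x_i+\Delta_i)^2/g_i$ is therefore the same for all $i\in B$. Define
$$F_i(s)=\lambda\big(p_i-d_i(\psi(s))\big),\qquad Q_i(s)=\frac{a_i(\psi(s)-x_i)^2}{\psi(s)+\Delta_i}.$$
Substituting the value of $\lambda$ gives
$$a_i(\psi(s)-x_i)=F_i(s)+Q_i(s). \tag{4}$$
The total demand does not rise exactly when $\sum_{i\in B}F_i\ge0$.

Put $w_i=a_i\psi'(s_i)$, $W=\sum_{i\in B}w_i$ and $\bar w=\max_{i\in B}w_i$. For $|s-s_i|\le2$, the estimates above and (2) give
$$F_i'(s)=(1+O(1/L))\,w_i,\qquad Q_i(s)\le(4+O(1/L))\,\sigma a_i(s-s_i)^2,\qquad Q_i(s)=O(w_i/L). \tag{5}$$

**A random order of moves.** The function $F_i$ is increasing and $F_i(s_i)=0$. Hence
$$\pi_i(v)=\frac{F_i(s_i+v)}{F_i(s_i+v)-F_i(s_i+v-1)}=v+O(1/L)$$
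is a continuous distribution function on $[0,1]$. Draw $\xi_i$ from $\pi_i$, independently of each other and of $\theta$. For real $\varphi$, let $J_i(\varphi)$ be the integer with
$$\varphi+J_i(\varphi)\in[s_i+\xi_i-1,\ s_i+\xi_i).$$
Call the vector $J(\varphi)$ a *plan*. As $\varphi$ grows, each coordinate drops by one, once per unit interval. Almost surely no two coordinates drop together.

Fix $\varphi$, and let $v\in[0,1)$ satisfy $s_i+v\in\varphi+\mathbb Z$. Then $\varphi+J_i(\varphi)$ equals $s_i+v-1$ with probability $\pi_i(v)$, and $s_i+v$ otherwise. So the variables $F_i(\varphi+J_i(\varphi))$ are independent, have mean zero, and are $O(w_i)$.

For $|\varphi-\theta|\le1$, let
$$Z(\theta,\varphi)=\sum_{i\in B}F_i(\theta+J_i(\varphi)).$$
Each position in this sum is within distance $2$ of its $s_i$. The sum is nonincreasing in $\varphi$, positive at $\varphi=\theta-1$, and negative at $\varphi=\theta+1$. We choose the last plan $J$ for which it is nonnegative, and we punish target $i$ by $\psi(\theta+J_i)$. This does not raise the group's demand. We now bound the two parts of (4).

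**The terms $F_i$.** Fix the $\xi_i$, and let $Z^*(\theta)$ be the value of $Z$ for the chosen plan. This function has period one. While the plan stays the same, $Z^*$ grows at rate $(1+O(1/L))W$.

The plan changes exactly when the value of the next plan reaches zero. The two plans differ by one step of one target, so at that moment $Z^*$ falls from at most $(1+O(1/L))\bar w$ to zero. On each interval between changes, the mean of $Z^*$ is $\frac12+O(1/L)$ times its final height. Therefore
$$\mathbb E\,Z^*\le\left(\tfrac12+O(1/L)\right)\bar w .$$

**The terms $Q_i$.** For the plan $J(\theta)$, with $\theta$ uniform,
$$\mathbb E\,(\theta+J_i(\theta)-s_i)^2=\int_0^1v(1-v)\,dv+O(1/L)=\tfrac16+O(1/L).$$
By (5), this plan has $\mathbb E\,Q_i\le(\frac23+O(1/L))\sigma a_i$. We compare it with the chosen plan.

Let $\delta=L^{-1/3}$. By (5),
$$Z(\theta,\theta-\delta)\ge Z(\theta-\delta,\theta-\delta)+\tfrac12\delta W,\qquad Z(\theta,\theta+\delta)\le Z(\theta+\delta,\theta+\delta)-\tfrac12\delta W .$$
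For fixed $\varphi$, the variable $Z(\varphi,\varphi)$ has mean zero and variance $O(\bar wW)$. By Chebyshev's inequality, the event $Z(\theta,\theta-\delta)\ge0>Z(\theta,\theta+\delta)$ fails with probability $O(\bar w/(\delta^2W))$. Since $\sum_iQ_i=O(W/L)$ always holds, failure contributes $O(\bar w/(\delta^2L))=O(\delta\bar w)$ to the expectation.

When the event holds, the chosen plan is $J(\varphi)$ for some $|\varphi-\theta|\le\delta$. Its $i$th coordinate equals $J_i(\theta)$ unless $J_i$ drops within distance $\delta$ of $\theta$. That has probability at most $2\delta$, and $Q_i=O(\sigma a_i)$ always holds. Hence, for the chosen plan,
$$\mathbb E\sum_{i\in B}Q_i\le\left(\tfrac23+O(\delta)\right)\sigma\sum_{i\in B}a_i+O(\delta\bar w).$$

**Summing over groups.** We use the same $\theta$ in all groups. There are at most $(1+o(1))k$ groups, and $\bar w\le\gamma\max_{i\in B}a_i$ in each. So the values $\bar w$ sum to at most $(1+o(1))\rho\gamma$. Including the preparation, the expected increase in cost is at most $(1+o(1))(\frac23\sigma+\frac12\rho\gamma)$. Some outcome does at least as well. ∎

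### Proof of Theorem 4

We use the hardness of vertex cover in cubic graphs (Alimonti and Kann 2000; Chlebík and Chlebíková 2006) in the following form. For a simple cubic graph on $N$ vertices, let $\alpha N$ be the size of a minimum vertex cover. There is an absolute rational $\zeta\in(0,1/11)$ such that estimating $\alpha$ within $2\zeta$ is NP-hard. We may assume that $N$ is large in terms of $m$ and $\rho$.

**Parameters.** In this proof, let
$$s=\lceil\kappa\rceil,\qquad\gamma=\frac1{2s}+\frac1{2m},\qquad b=\frac{\zeta^2}{12}\left(\frac1{m^3}+\frac\rho{m^2}\right),$$
$$K=\left\lceil\max\left\{\frac{20s}\rho,\frac\gamma b\right\}\right\rceil,\qquad G=\frac{s\gamma}K,\qquad\beta=\frac{\zeta G}2 .$$
Since $s\le2\kappa$, we have $\rho\gamma\ge\tau/4$. In each of the three ranges of $\rho$, we have $sb\ge\zeta^2\tau/12$. Hence
$$G\ge\tfrac12\min\{\rho\gamma/20,\ sb\}\ge\zeta^2\tau/24 .$$
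Define $0=y_0<\dots<y_m=1$ by giving the first $s$ gaps length $\gamma$ and the others length $1/(2m)$.

**The game.** We build a deterrence game with $n=KN$ targets. At each of $y_1,\dots,y_m$, place one team of size $\lfloor n/(2m)\rfloor$ and $\lfloor\rho n/(4m)\rfloor$ teams of size one.

For $0<v\le\beta$, a resource of *capacity* $v$ is an ordinary resource together with a *filler* target. The filler has $u_i=1-v$ and $\Delta_i=0$, and only this resource can audit it. Its punishment must be at least $1-\beta$. It leaves at most $v$ of the resource for other targets, and exactly $v$ when its punishment is $1$.

For each $j\le s$, add a copy of the graph. Write $y=y_{j-1}$. Each vertex is a target with $u_i=\beta$ and $\Delta_i=1$, so its demand is $\beta/(1+x_i)$. It has its own resource, of capacity $\beta/(1+y+\gamma)$. Each edge is a resource available to its two endpoints, of capacity
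$$\frac13\left(\frac\beta{1+y}-\frac\beta{1+y+\gamma}\right).$$

We have used at most $n/2+\rho n/4+3.5sN<n$ targets, and the others are idle. There are at most $m+\rho n/4+2.5sN\le\rho n$ resources. So this is a $\rho$-game with the stated properties.

Let $C_0$ be the cost of punishing each team at its own point, each filler by $1$, and each vertex of copy $j$ by $y_{j-1}$. Let $C=1-\mathrm{OPT}_m$ be the least feasible cost with at most $m$ levels.

**Upper bound on $C$.** In each copy $j$, raise the vertices of a minimum cover to $y_j$. They then need only their own resources. The other vertices are independent, so each can use all three of its edges. Thus $C\le C_0+G\alpha$.

**Lower bound on $C$.** Take any feasible $x$ on a scale $Y$ with at most $m$ levels. The teams of size one at $y_m$ force $1\in Y$.

A vertex of copy $j$ can receive at most $\beta/(1+y)$, so its punishment is at least $y$. Two adjacent vertices have five edge resources between them. One of the two therefore receives at most
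$$\frac56\cdot\frac\beta{1+y}+\frac16\cdot\frac\beta{1+y+\gamma}.$$
Since $\gamma\le1$, its punishment is at least
$$y+\frac{(1+y)\gamma}{6(1+y)+5\gamma}\ge y+\frac\gamma{11}>y+\zeta\gamma .$$

Call copy $j$ *spoiled* if $Y$ meets the open interval $(y_{j-1}+\zeta\gamma,\ y_j-\zeta\gamma)$. In an unspoiled copy, the vertices punished by at least $y_j-\zeta\gamma$ form a cover. That copy therefore exceeds its share of $C_0$ by at least $(1-\zeta)\alpha\gamma/K$. This amount is at most $b$, by the choice of $K$.

For $1\le j\le m$, call $y_j$ *missed* if no level of $Y$ is within distance $\zeta/(2m)$ of it. By (3), the teams at a missed point exceed their share of $C_0$ by at least
$$\frac1{3m}\left(\frac\zeta{2m}\right)^2+\frac\rho{5m}\cdot\frac\zeta{2m}\ge b .$$

The $m$ neighborhoods of the points $y_j$ and the $s$ open intervals above are pairwise disjoint. As $Y$ has at most $m$ levels, there are at least as many missed points as spoiled copies. No team and no vertex costs less than its share of $C_0$, and the fillers together save at most $\beta$. Consequently,
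$$C\ge C_0+G(1-\zeta)\alpha-\beta\ge C_0+G\alpha-\tfrac32\zeta G .$$

An estimate of $\mathrm{OPT}_m$ within $\zeta G/2$ thus determines $\alpha$ within $2\zeta$. For fixed $m$ and $\rho$, the construction takes polynomial time. The theorem follows with $c=\zeta^3/48$. ∎
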